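# Simultaneous Input and State Interval Observers for Lipschitz Systems: Exact Model Conditions for Bounded Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the globally Lipschitz discrete-time models with arbitrary additive unknown inputs that admit undelayed state intervals of bounded width for all noise bounds, initial intervals and known-input matrices. The condition holds if and only if some causal estimator has this property, and it does not restrict the rank of the direct feedthrough matrix. Under it, an explicit observer returns bounded state and input intervals, the latter one step late if the feedthrough is rank-deficient. For bounded perturbations of continuous piecewise affine, homogeneous or componentwise nonlinear models, the condition is equivalent to a growth rate at infinity being less than one. For invertible feedthrough, it says exactly that the inverse dynamics is a strict contraction in some norm plus a bounded map. An example satisfies the condition although it has no input-to-state stable interval observer.

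## I. Introduction

*Motivation.* Fault detection and attack mitigation call for guaranteed bounds on the state of a system and on inputs about which nothing is known. Bounds that contain the true values are easy to produce, but their widths may grow without limit. When this happens, a designer needs to know whether a better observer would help or whether the measurements are insufficient. A sufficient stability condition cannot tell these cases apart.

*Literature review.* Interval observers for nonlinear systems are commonly built from bounding functions or Jacobian bounds [4], [5]. Khajenejad and Yong [1] used decomposition functions [6] to design a simultaneous input and state interval observer (SISIO) for Lipschitz systems whose feedthrough matrix has full column rank. Their main theorem gives sufficient conditions for bounded widths. They left two problems open: removing the rank assumption and finding necessary conditions for stability. The sequel [2] treats rank-deficient feedthrough, with exact conditions for its bounds to be finite at each step but only sufficient conditions for stability. In [3], gains that give input-to-state stability (ISS) are synthesized, again under sufficient conditions.

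Exact existence conditions are known for linear systems, both for unknown input observers [7] and for disturbance observers with bounded error [8]. For nonlinear systems, incremental input/output-to-state stability is necessary for robustly convergent observers [9], [10], but convergence is a stronger demand than boundedness. Estimators that propagate many small intervals are developed in [11], [12], without a characterization of the models for which they remain bounded.

*Contributions.* The hypotheses of the stability theorem in [1] do not involve the noise bounds, the initial interval or the known-input matrices, so its conclusion covers every choice of these. We find the weakest hypothesis on the model under which any observer can give that conclusion.

First, we show that the existence of bounded trapping sets for the increments of the model is necessary for every causal estimator and sufficient for a cellwise version of SISIO, whatever the rank of the feedthrough (Theorem 2). Second, we define a growth rate $\rho$ at infinity such that $\rho<1$ gives exponential decay of the widths to a bounded level. For three model classes, including networks with standard activations, we prove that boundedness in all settings forces $\rho<1$ (Theorem 3). Third, for invertible feedthrough we prove this converse for all Lipschitz models, and show that the inverse dynamics must be a contraction plus a bounded map. If the inputs span the state space, boundedness at a single nondegenerate noise level already forces this (Theorem 4). Finally, for invertible feedthrough we give an exact condition for uniform bounds when the known-input matrices are prescribed (Theorem 5).

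Several tools are borrowed. The observer combines the step of [1] with subdivision as in [11], and treating grid error as extra noise is familiar from symbolic control [13]. Approximation at infinity is used in [14], and deducing decay from bounded responses goes back to Perron [15]. The proof of Theorem 4 builds a norm in the manner of Rota and Strang [16], rounds as in the Shapley–Folkman lemma [17], and smooths by convolution as in Begun [18].

## II. Preliminaries

*Notation.* The maximum norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and the Euclidean norm is $\|\cdot\|_2$. Sums and differences of sets are taken over all pairs of elements. For a matrix $M$, the rank, range, pseudoinverse and entrywise absolute value are $\operatorname{rk}M$, $\operatorname{Im}M$, $M^\dagger$ and $|M|$.

**Definition 1 (Interval, Hull, Width).** An interval is a nonempty set $[\underline z,\overline z]=\{z:\underline z\le z\le\overline z\}$. The hull $\square S$ is the smallest closed interval, possibly unbounded, that contains $S$. The width of $S$ is $\operatorname{wd}S=\sup_{z,z'\in S}\|z-z'\|$, so $\operatorname{wd}\square S=\operatorname{wd}S$.

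**Definition 2 (Enclosure).** An enclosure of a map $h$ assigns to each bounded interval $Z$ an interval $[h](Z)\supseteq h(Z)$.

A decomposition function $h_d$ is increasing in its first argument, decreasing in its second, and satisfies $h_d(x,x)=h(x)$ [6]. It yields the enclosure $[h](Z)=[h_d(\underline z,\overline z),h_d(\overline z,\underline z)]$, which preserves inclusions.

**Definition 3 (Asymptotic Cone).** The asymptotic cone of $S$ is the set of limits of sequences $t_iz_i$ with $z_i\in S$, $t_i>0$ and $t_i\to0$.

Sets at finite Hausdorff distance have the same asymptotic cone, and the asymptotic cone of a cone is its closure.

**Proposition 1** [19]**.** Every interior point of the closed convex hull of $\Omega\subseteq\mathbb R^n$ is a convex combination of $n+1$ points of $\Omega$. Affine images of polyhedra are polyhedra, and every nonempty polyhedron is the sum of a polytope and a polyhedral cone.

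**Proposition 2 (Fekete's Lemma).** If $\psi:[0,\infty)\to\mathbb R$ is continuous and subadditive, then $\lim_{t\to\infty}\psi(t)/t=\inf_{t>0}\psi(t)/t$.

## III. Problem Formulation

***System Assumptions.*** As in [1], the system is

$$
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+Gd_k+w_k,\\
y_k&=g(x_k)+Du_k+Hd_k+v_k,
\end{aligned}\tag{1}
$$

with state $x_k\in\mathbb R^n$, known input $u_k\in\mathbb R^m$, unknown input $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$. We have $w_k\in W$, $v_k\in V$ and $x_0\in X_0$ for known bounded intervals $W,V,X_0$. We call $(f,g,G,H)$ the *model*, $(B,D,W,V,X_0)$ the *setting*, and any solution of (1) a *run*.

**Assumption 1.** $\operatorname{rk}[G^\top\ H^\top]=p$.

**Assumption 2.** Enclosures of $f$ and $g$ are given, and there are $L\ge1$ and $c_0\ge0$ such that $[f](Z)$ and $[g](Z)$ have width at most $L\operatorname{wd}Z+c_0$ for every bounded interval $Z$.

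Assumption 1 only removes input directions that have no effect. Assumption 2 implies

$$
\|h(x')-h(x)\|\le L\|x'-x\|+c_0,\qquad h\in\{f,g\}.\tag{2}
$$

Conversely, if (2) holds, cubes centered at the value of $h$ at the midpoint of $Z$ satisfy Assumption 2 with suitable constants. Thus all globally Lipschitz maps and their bounded perturbations are covered. The decomposition functions used in [1] satisfy Assumption 2 with $c_0=0$, since each component is a Lipschitz function evaluated at a vertex, plus a linear term.

***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d_k$ is arbitrary and may be unbounded. So is the known sequence $u_k$.

An *estimator* for a setting is any rule that maps the data $u_0,y_0,\dots,u_k,y_k$ to a set containing $x_k$, on every run. Its memory and regularity are unrestricted. It is *stable* if on each run its widths form a bounded sequence, with a bound that may depend on the run. An input and state observer is stable if both of its width sequences are bounded on each run.

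**Problem 1.** Determine which models have a stable estimator in every setting, and design an input and state interval observer that is stable for all of them.

## IV. Cellwise Simultaneous Input and State Interval Observers

### A. Interval Observer Design

Fix a mesh $\eta>0$ and call the cubes $\eta(j+[0,1]^n)$, $j\in\mathbb Z^n$, *cells*. The observer starts from $P_0=X_0$. For an interval $Z$, the inputs compatible with the current measurement form the polyhedron

$$
U_k(Z)=\{d: Hd\in y_k-Du_k-[g](Z)-V\}.\tag{3}
$$

*State Estimation:*

$$
\begin{aligned}
\mathcal Z_k&=\{Z=\square(Q\cap P_k): Q\text{ a cell meeting }P_k,\ U_k(Z)\neq\emptyset\},\\
\mathcal I^x_k&=\square\bigcup_{Z\in\mathcal Z_k}Z,\\
P_{k+1}&=\bigcup_{Z\in\mathcal Z_k}\big([f](Z)+Bu_k+GU_k(Z)+W\big).
\end{aligned}\tag{4}
$$

*Unknown Input Estimation:*

$$
\mathcal I^d_k=\square\bigcup_{Z\in\mathcal Z_k}U_k(Z).\tag{5}
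$$

If $\operatorname{rk}H<p$, we keep in (5) only those $d\in U_k(Z)$ with $Gd\in\mathcal I^x_{k+1}-[f](Z)-Bu_k-W$. The input interval is then one step late, as in [2], [3].

**Algorithm 1 (Cellwise SISIO).** Set $P_0=X_0$. For $k=0,1,\dots$:

1. Cut $P_k$ along the cells and replace each piece by its hull.
2. Discard the pieces for which (3) is empty.
3. Return $\mathcal I^x_k$ and $\mathcal I^d_k$. If $\operatorname{rk}H<p$, return $\mathcal I^d_{k-1}$ in place of $\mathcal I^d_k$, for $k\ge1$.
4. Form $P_{k+1}$.

If $\operatorname{rk}H=p$, each $P_k$ is a finite union of polytopes, and a step consists of finitely many linear programs. Otherwise $P_k$ may be unbounded. The recursion is still well defined, and we discuss its evaluation after Theorem 2.

### B. Correctness (Framer Property) of Interval Estimates

Let $\mathcal X_k(\varepsilon)$ be the set of states at time $k$ that are consistent with $X_0$ and the data up to time $k$ when $W,V$ are replaced by $W+\varepsilon\mathbb B$, $V+\varepsilon\mathbb B$. From now on, $\varepsilon=(L+1)\eta+c_0$. Proofs are given in the appendix.

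**Theorem 1 (Correctness and Accuracy).** Under Assumptions 1 and 2, every run satisfies $x_k\in\mathcal I_k^x$, $d_k\in\mathcal I_k^d$ and

$$
\mathcal X_k(0)\subseteq\bigcup_{Z\in\mathcal Z_k}Z\subseteq\mathcal X_k(\varepsilon),\tag{6}
$$

$$
\operatorname{wd}\mathcal I^d_k\le C\big(1+\eta+\operatorname{wd}W+\operatorname{wd}V+\operatorname{wd}\mathcal I^x_k+\operatorname{wd}\mathcal I^x_{k+1}\big),\tag{7}
$$

where $C$ depends only on $G,H,L,c_0$. If $\operatorname{rk}H=p$ and the enclosures come from decomposition functions, then $\mathcal I^x_k$ and $\mathcal I^d_k$ lie inside the intervals that the observer of [1] computes with the same functions.

In particular, Algorithm 1 is stable in a given setting whenever some estimator is stable for the noise bounds enlarged by $\varepsilon$. If $c_0=0$, this margin can be made arbitrarily small.

### C. Boundedness of Interval Estimates and Observer Stability

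Our conditions are stated in terms of the *increment set*

$$
\mathcal E=\{(x'-x,\ f(x')-f(x),\ g(x')-g(x)):x,x'\in\mathbb R^n\}.
$$

**Definition 4 (Chains and Trapping Sets).** A sequence $e_0,\dots,e_N$ is a *$\sigma$-chain* of $\mathcal E$ if there are *witnesses* $(e_j,a_j,b_j)\in\mathcal E$ and $\delta_j\in\mathbb R^p$ such that

$$
\begin{aligned}
\|e_{j+1}-a_j-G\delta_j\|&\le\sigma\quad(0\le j<N),\\
\|b_j+H\delta_j\|&\le\sigma\quad(0\le j\le N).
\end{aligned}\tag{8}
$$

A set $\Omega\subseteq\mathbb R^n$ is *$\sigma$-trapping* if $0\in\Omega$ and every two-term $\sigma$-chain $e_0,e_1$ with $e_0\in\Omega$ has $e_1\in\Omega$.

Trapping is a one-step condition on the model. It involves neither the setting nor the enclosures.

**Theorem 2 (Observer Stability).** Under Assumptions 1 and 2, the following are equivalent.

(i) For every $\sigma>0$ there is a bounded $\sigma$-trapping set.

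(ii) Algorithm 1 is stable in every setting and for every mesh.

(iii) There are $B,D,X_0$ with $\operatorname{rk}[B\ G]=n$ such that a stable estimator exists for every $W$ and $V$.

Moreover, suppose that $\Omega\subseteq R\mathbb B$ is $\sigma$-trapping for

$$
\sigma=\max\{\operatorname{wd}W+2\varepsilon,\ \operatorname{wd}V+2\varepsilon,\ L\operatorname{wd}X_0+c_0\}.\tag{9}
$$

Then on all runs and at all times, $\operatorname{wd}\mathcal I^x_k\le R$ and $\mathcal Z_k$ has at most $(R/\eta+2)^n$ members.

Since $B=I$ is allowed in (iii), every hypothesis that guarantees bounded widths in all settings, for any observer, implies (i).

The number of stored intervals is bounded in time, although the bound is exponential in $n$. If $\operatorname{rk}H=p$, the widths of the sets $P_k$ are bounded too. The number of linear programs per step is then bounded, and $R$ need not be known. If $\operatorname{rk}H<p$, one can test cells in any exhaustive order until one survives, and then test only those within distance $R$ of it. This terminates by (6), but it uses $R$ and we do not bound its duration.

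We next replace trapping sets by a single number. Let $\mathcal K$ be the asymptotic cone of $\mathcal E$, and define chains of $\mathcal K$ by (8) with witnesses in $\mathcal K$. Set

$$
\gamma_N=\sup\{\|e_N\|: e_0,\dots,e_N\text{ is a }0\text{-chain of }\mathcal K,\ \|e_0\|\le1\}.
$$

The *growth rate at infinity* is $\rho=\inf_{N\ge1}\gamma_N^{1/N}$ if $\gamma_1<\infty$, and $\rho=\infty$ otherwise. Adding bounded maps to $f$ and $g$ does not change it.

**Theorem 3 (Growth Rate Criterion).** Let Assumptions 1 and 2 hold.

(a) If $\rho<\lambda<1$, there is a constant $C$ such that, for every setting, mesh and run,

$$
\operatorname{wd}\mathcal I^x_k\le C\lambda^k\operatorname{wd}X_0+C(1+\eta+\operatorname{wd}W+\operatorname{wd}V).\tag{10}
$$

(b) Suppose that $(f,g)$ differs by a bounded map from a map of one of these types:

1. continuous and piecewise affine, with finitely many polyhedral pieces;
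2. positively homogeneous of degree one;
3. $x\mapsto Ax+M(\varphi_1(x_1),\dots,\varphi_n(x_n))^\top$, with each $\varphi_i$ globally Lipschitz.

Then the conditions of Theorem 2 hold if and only if $\rho<1$.

Type 1 covers feedforward networks with ReLU, softplus, tanh, sigmoid or sine activations, since each activation is within bounded distance of a continuous piecewise affine function. For this type, $\mathcal K$ is a finite union of polyhedral cones, so each $\gamma_N$ is computed by finitely many linear programs. Checking $\gamma_1<\infty$ and searching for $N$ with $\gamma_N<1$ therefore succeeds exactly when the conditions of Theorem 2 hold. For type 3, the proof describes $\mathcal K$ through the extreme mean slopes of the $\varphi_i$ over long intervals. These can be much smaller than the derivative bounds.

Theorem 3(a) covers every model covered by [1, Theorem 2]. Condition (i) there is

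$$
\mathcal L=L_{f_d}+L_{g_d}\big\||G||H^\dagger|\big\|_2<1,
$$

where $L_{f_d}$ and $L_{g_d}$ are at least the Euclidean Lipschitz constants of $f$ and $g$. When $\operatorname{rk}H=p$, a $0$-chain of $\mathcal K$ satisfies $e_{j+1}=a_j-GH^\dagger b_j$. Hence $\|e_{j+1}\|_2\le\mathcal L\|e_j\|_2$ and $\rho\le\mathcal L$. Conditions (ii) and (iii), as stated there, add no cases, because each requires a matrix with a positive definite diagonal block to be negative semidefinite.

For invertible feedthrough, no structural hypothesis on $f$ and $g$ is needed. Eliminating $d_k$ from (1) leaves the *inverse dynamics* $F=f-GH^{-1}g$.

**Theorem 4 (Invertible Feedthrough).** Let Assumption 2 hold and let $H$ be invertible. The following are equivalent.

(i) Algorithm 1 is stable in every setting and for every mesh.

(ii) A stable estimator exists in at least one setting in which $\operatorname{rk}[B\ G]=n$ and $W$ has nonempty interior.

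(iii) $F$ is the sum of a bounded map and a smooth map with Lipschitz constant less than one in some norm.

(iv) $\rho<1$.

If these hold, every setting as in (ii) has a run on which the widths of every estimator have upper limit at least $\sigma/(1-\rho)$, where $\sigma$ is the shortest side length of $W$.

Condition (iii) provides a norm $\|\cdot\|_*$ and constants $\lambda<1$ and $c$ with

$$
\|F(x')-F(x)\|_*\le\lambda\|x'-x\|_*+c.\tag{11}
$$

Under the conditions of Theorem 4, an observer with only $n+1$ states is therefore enough. Let $w^\circ,v^\circ$ be the centers of $W,V$, and set

$$
\begin{aligned}
\hat x_{k+1}&=F(\hat x_k)+Bu_k+GH^{-1}(y_k-Du_k-v^\circ)+w^\circ,\\
r_{k+1}&=\lambda r_k+c+\max_{w\in W,\,v\in V}\|w-w^\circ-GH^{-1}(v-v^\circ)\|_*.
\end{aligned}
$$

By (11), the inequality $\|x_k-\hat x_k\|_*\le r_k$ is preserved, and $r_k$ converges. The hull of this ball and (3) give the state and input intervals.

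Finally, we let $B$ and $D$ be prescribed, with no condition on $\operatorname{rk}[B\ G]$. Write $\Phi_k(x;s)$ for the solution of $z_{j+1}=F(z_j)+s_j$, $z_0=x$, at time $k$, and let

$$
\omega_N(r)=\sup\{\|\Phi_N(x';s)-\Phi_N(x;s)\|:\|x'-x\|\le r,\ s_j\in\operatorname{Im}[B\ G]\}.
$$

**Theorem 5 (Prescribed Known-Input Matrices).** Let Assumption 2 hold and let $H$ be invertible. Consider only the settings with given matrices $B,D$ and with $0\in W$. The following are equivalent.

(i) For every $\sigma>0$ there is $R(\sigma)$ such that, whenever $X_0,W,V$ have width at most $\sigma$, some estimator has width at most $R(\sigma)$ on all runs and at all times.

(ii) $\omega_N(r)<r$ for some $N\ge1$ and some $r>0$.

(iii) Algorithm 1 satisfies (10) in all these settings, for some $C$ and some $\lambda<1$.

## V. Illustrative Example

Let $n=p=1$, $l=2$, and

$$
F(x)=x\Big(1+\tfrac12\sin\ln(1+|x|)\Big),\qquad f(x)=x+F(x),
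$$

$$
g(x)=\begin{bmatrix}x\\|x|\end{bmatrix},\qquad G=1,\qquad H=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The function $F$ is odd and $|F'-1|\le1/\sqrt2$, so $F$ is increasing and $2$-Lipschitz. Both $f$ and $g$ are Lipschitz and have decomposition functions, and $H$ has full column rank. Since $f'>5/4$, the observer of [1] multiplies its state width by at least $5/4$ at each step, whichever decomposition functions it uses.

*Algorithm 1 is stable in every setting.* Given $\sigma>0$, choose $r\ge4\sigma$ with $\sin\ln(1+r)=-1$, so that $F(r)=r/2$. We show that $[-2r,2r]$ is $\sigma$-trapping. Let $e_0,e_1$ be a $\sigma$-chain whose first witness comes from $x,x'$, with $|e_0|=|x'-x|\le2r$. By (8),

$$
\big||x'|-|x|\big|\le\sigma,\qquad |e_1|\le|F(x')-F(x)|+2\sigma.
$$

If $xx'\ge0$, then $|e_0|\le\sigma$ and $|e_1|\le4\sigma$. Otherwise $|x|+|x'|\le2r$, so $|x|,|x'|\le r+\sigma/2$ and

$$
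|e_1|\le2F(r+\sigma/2)+2\sigma\le r+4\sigma\le2r.
$$

Theorem 2 now applies.

*No interval observer is ISS.* There are arbitrarily large $r$ with $\sin\ln(1+r)=0$, and then $\pm r$ are fixed points of $F$. With $u_k=0$, zero noise and $d_k=-x_k$, the constant runs $x_k=r$ and $x_k=-r$ have the same output $(0,r)^\top$. If $X_0\supseteq[-r,r]$, every estimator has width at least $2r$ forever on these runs. No theorem that gives a steady-state bound independent of $X_0$ can therefore cover this model. In particular $\rho\ge1$ by Theorem 3(a), so the structural hypothesis of Theorem 3(b) cannot be dropped.

*The second sensor is indispensable.* Without it, $H=1$ and the inverse dynamics is $F$. Fixed points arbitrarily far apart contradict (11). By Theorem 4, no estimator is then stable for any process noise interval of positive width.

## VI. Conclusion

We characterized the Lipschitz models that admit bounded input and state intervals in every setting, with undelayed state estimates and feedthrough of any rank. For invertible feedthrough and for three structured model classes, this boundedness forces exponential decay at large scales. The example shows that in general it does not. Questions left open include delayed state estimates, a condition like that of Theorem 5 for non-invertible feedthrough, and a bound on the work per step in the rank-deficient case.

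## Appendix: Proofs

### A. Proof of Theorem 1

*Correctness.* Take a trajectory consistent with the data and suppose that $x_k\in P_k$, as holds for $k=0$. Let $Q$ be a cell containing $x_k$, and let $Z=\square(Q\cap P_k)$. Since $g(x_k)\in[g](Z)$, we have $d_k\in U_k(Z)$ and $Z\in\mathcal Z_k$. Since $f(x_k)\in[f](Z)$, we have $x_{k+1}\in P_{k+1}$. Induction gives the first inclusion in (6). The true input also passes the extra test used when $\operatorname{rk}H<p$, so both intervals are correct.

*Second inclusion in (6).* If $z\in Z\in\mathcal Z_k$ and $d\in U_k(Z)$, then $\operatorname{wd}Z\le\eta$ and Assumption 2 give

$$
y_k-g(z)-Du_k-Hd\in V+\varepsilon\mathbb B.\tag{12}
$$

This settles $k=0$, where $Z\subseteq X_0$.

Now let $z^+\in\square(Q\cap P_{k+1})\in\mathcal Z_{k+1}$. Choose a point $a+Bu_k+Gd+w$ of $Q\cap P_{k+1}$, with $Z\in\mathcal Z_k$, $a\in[f](Z)$, $d\in U_k(Z)$ and $w\in W$. This point is within $\eta$ of $z^+$. For any $z\in Z$ we have $\|a-f(z)\|\le L\eta+c_0$, so

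$$
z^+-f(z)-Bu_k-Gd\in W+\varepsilon\mathbb B.
$$

By induction, a trajectory consistent with the enlarged noise bounds ends at $z$. Replace its last input by $d$, which (12) permits, and continue it to $z^+$. Applying (12) at time $k+1$ gives $z^+\in\mathcal X_{k+1}(\varepsilon)$.

*Input widths.* By (2) and Assumption 2, for $h\in\{f,g\}$ the union of the sets $[h](Z)$, $Z\in\mathcal Z_k$, has width at most $\mu=L\operatorname{wd}\mathcal I^x_k+2L\eta+3c_0$. Any two inputs $d,d'$ retained in (5) thus satisfy

$$
\|H(d-d')\|\le\mu+\operatorname{wd}V.
$$

If $\operatorname{rk}H<p$, they also satisfy

$$
\|G(d-d')\|\le\mu+\operatorname{wd}W+\operatorname{wd}\mathcal I^x_{k+1}.
$$

A left inverse of $H$, or of $[G^\top\ H^\top]^\top$, gives (7).

*Comparison with [1].* Let $\hat{\mathcal I}^x_k,\hat{\mathcal I}^d_k$ be the intervals of [1]. By their construction, $\hat{\mathcal I}^x_0=X_0$, $\hat{\mathcal I}^d_k\supseteq U_k(\hat{\mathcal I}^x_k)$, and

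$$
\hat{\mathcal I}^x_{k+1}\supseteq[f](\hat{\mathcal I}^x_k)+Bu_k+G\hat{\mathcal I}^d_k+W.
$$

If $P_k\subseteq\hat{\mathcal I}^x_k$, then every $Z\in\mathcal Z_k$ lies in $\hat{\mathcal I}^x_k$. The enclosures preserve inclusions, so $U_k(Z)\subseteq\hat{\mathcal I}^d_k$ and $P_{k+1}\subseteq\hat{\mathcal I}^x_{k+1}$. Induction completes the proof. ∎

### B. Proof of Theorem 2

A *$(\sigma,\tau)$-chain* is defined as in (8), with $\tau$ in place of $\sigma$ in the second inequality.

**Lemma 1.** Suppose that $\operatorname{rk}[B\ G]=n$, that all sides of $W$ have length at least $\sigma$, and that all sides of $V$ have length at least $\tau\ge0$. Let $R\in[0,\infty]$ be the supremum of $\|e_N\|$ over all $(\sigma,\tau)$-chains of $\mathcal E$ with $e_0=0$. Then there is a run on which the widths of every estimator have upper limit at least $R$.

*Proof.* Choose a sequence of such chains whose final norms tend to $R$. Assign them consecutive disjoint blocks of times, starting at time $1$. For each chain, write its witnesses as

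$$
a_j=f(\xi_j+e_j)-f(\xi_j),\qquad b_j=g(\xi_j+e_j)-g(\xi_j).
$$

Since $\sigma\mathbb B\subseteq W-W$ and $\tau\mathbb B\subseteq V-V$, there are $w_j,w'_j\in W$ and $v_j,v'_j\in V$ with

$$
w'_j-w_j=e_{j+1}-a_j-G\delta_j\quad(j<N),\qquad v_j-v'_j=b_j+H\delta_j\quad(j\le N).
$$

Take any $x_0\in X_0$. On each block, prescribe the states $\xi_j$ and the noises $w_j,v_j$, and choose the remaining noises arbitrarily in $W,V$. The rank condition provides inputs $u_k,d_k$ that make this a run.

Fix a block. Define a second trajectory that agrees with this run before the block. On the block, give it the states $\xi_j+e_j$, the noises $w'_j,v'_j$, and the unknown inputs of the run plus $\delta_j$. Since $e_0=0$, the identities above show that it solves (1) with the same known inputs and outputs through the end of the block. At that time, every estimator must contain both $\xi_N$ and $\xi_N+e_N$. ∎

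(i)⇒(ii). Let $\sigma$ be given by (9), and let $\Omega\subseteq R\mathbb B$ be $\sigma$-trapping. Take two points of $\mathcal X_k(\varepsilon)$ and consistent trajectories that end at them. Subtracting their equations shows that their differences $e_0,\dots,e_k$ form a $\sigma$-chain with $\|e_0\|\le\operatorname{wd}X_0$. By (2) and (9), the pair $0,e_0$ is a $\sigma$-chain with both $\delta_j$ zero. Hence $e_0\in\Omega$, and inductively $e_k\in\Omega$.

By (6), $\operatorname{wd}\mathcal I^x_k\le R$, and (7) bounds the input widths. An interval of width $R$ meets at most $(R/\eta+2)^n$ cells, which bounds the size of $\mathcal Z_k$.

(ii)⇒(iii). Take $B=I$.

(iii)⇒(i). Take $W=\sigma\mathbb B$ and $V=\sigma\mathbb B$. By Lemma 1, the set $\Omega$ of endpoints of $\sigma$-chains starting at $0$ is bounded. It contains $0$. Two chains that meet at an endpoint can be joined, using at the junction the witnesses of the second chain. So $\Omega$ is $\sigma$-trapping. ∎

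### C. Proof of Theorem 3

**Part (a).** We first claim that, for each $N$ and each $\theta>\gamma_N$, there is $C_1$ such that every $\sigma$-chain of $\mathcal E$, for any $\sigma\ge0$, satisfies

$$
\|e_N\|\le\theta\|e_0\|+C_1(1+\sigma).\tag{13}
$$

Otherwise there are $\sigma_i$-chains $e^i$ with $\|e^i_N\|>\theta\|e^i_0\|+i(1+\sigma_i)$. Put $m_i=\max_j\|e^i_j\|$. Then $m_i\to\infty$ and $\sigma_i/m_i\to0$. By (2), the witnesses $(e^i_j,a^i_j,b^i_j)/m_i$ are bounded. Along a subsequence they converge to points $(\bar e_j,\bar a_j,\bar b_j)\in\mathcal K$.

Conditions (8) say that $(e_{j+1}-a_j,-b_j)$ is within $\sigma$ of $\operatorname{Im}[G^\top\ H^\top]^\top$ for $j<N$, and that $b_N$ is within $\sigma$ of $\operatorname{Im}H$. These subspaces are closed, so $\bar e$ is a $0$-chain of $\mathcal K$. It satisfies $\max_j\|\bar e_j\|=1$ and $\|\bar e_N\|\ge\theta\|\bar e_0\|$.

Positive multiples of $0$-chains of $\mathcal K$ are again such chains. Since $\gamma_1<\infty$, a zero term can therefore only be followed by a zero term. Thus $\bar e_0\ne0$, and rescaling gives $\gamma_N\ge\theta$. This contradiction proves (13).

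Choose $N$ with $\gamma_N<\lambda^N$. Apply (13) with $\theta=\lambda^N$ to consecutive blocks of $N$ steps. To the fewer than $N$ remaining steps, apply its one-step case with $\theta=\gamma_1+1$. Summing the geometric series gives

$$
\|e_k\|\le C_2\lambda^k\|e_0\|+C_2(1+\sigma)
$$

for every $\sigma$-chain. Differences of trajectories ending in $\mathcal X_k(\varepsilon)$ are $\sigma$-chains with $\sigma=\max\{\operatorname{wd}W,\operatorname{wd}V\}+2\varepsilon$. Now (6) gives (10).

**Part (b).** Sufficiency follows from (a) and (7). We prove necessity in three steps.

*Step 1: the distance from points of $\mathcal K$ to $\mathcal E$ is bounded.* Let $\mathcal E^0$ be the increment set of the unperturbed map. It is at finite Hausdorff distance from $\mathcal E$, so its asymptotic cone is $\mathcal K$, and it suffices to bound the distance to $\mathcal E^0$.

For type 1, $\mathcal E^0$ is a finite union of affine images of products of two pieces. By Proposition 1, it is at finite Hausdorff distance from a finite union of polyhedral cones, which must be $\mathcal K$.

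For type 2, $\mathcal E^0$ is a cone and $\mathcal K$ is its closure.

For type 3, let $S_i(t)=\{\varphi_i(s+t)-\varphi_i(s):s\in\mathbb R\}$. This set is connected, and $S_i(-t)=-S_i(t)$. On $t\ge0$, its supremum is subadditive, its infimum is superadditive, and both are Lipschitz. By Proposition 2 there are $\alpha_i\le\beta_i$ such that

$$
\inf S_i(t)\le\alpha_it,\qquad \sup S_i(t)\ge\beta_it,
$$

and both gaps are $o(t)$ as $t\to\infty$. The coordinates of the base point can be chosen independently. So the closed cone

$$
\{(e,(A+M\Theta)e): e\in\mathbb R^n,\ \Theta=\operatorname{diag}(\theta_i),\ \alpha_i\le\theta_i\le\beta_i\}
$$

lies in the closure of $\mathcal E^0$. Also, for each $\zeta>0$, every point of $\mathcal E^0$ with first component $e$ is within $\zeta\|e\|+C_\zeta$ of this cone, for some constant $C_\zeta$. The cone therefore equals $\mathcal K$.

*Step 2: the $1$-chains of $\mathcal K$ starting at $0$ are uniformly bounded.* Let $(e,a,b)\in\mathcal K$. By Step 1, it is within a fixed distance of the increment triple of some pair $x,x'$. Replace $x'$ by $x+e$. By (2), this gives $(e,\tilde a,\tilde b)\in\mathcal E$ with $\|a-\tilde a\|,\|b-\tilde b\|\le c_1$, for a fixed $c_1$. Every $1$-chain of $\mathcal K$ is thus a $(1+c_1)$-chain of $\mathcal E$. By Theorem 2(i), those starting at $0$ stay in $R\mathbb B$ for some $R\ge1$.

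*Step 3: boundedness forces decay.* Let $e_0,\dots,e_N$ be a $0$-chain of $\mathcal K$ with $\|e_0\|\le1$. Then $0,e_0,\dots,e_N$ is a $1$-chain, so $\|e_j\|\le R$ for all $j$. In particular $\gamma_1\le R$.

Set $\tilde e_j=(j/R)e_j$ and multiply the $j$th witnesses by $j/R$. The second residual in (8) stays zero. The first becomes $e_{j+1}/R$, which has norm at most one. So $\tilde e$ is a $1$-chain of $\mathcal K$ starting at $0$, and $(N/R)\|e_N\|\le R$. Hence $\gamma_N\le R^2/N$, and taking $N>R^2$ gives $\rho<1$. ∎

### D. Proof of Theorem 4

The implication (i)⇒(ii) is immediate, and (iv)⇒(i) follows from Theorem 3(a) and (7).

(iii)⇒(iv). Condition (iii) gives (11). Passing to the asymptotic cone removes the constant $c$, so $\|a-GH^{-1}b\|_*\le\lambda\|e\|_*$ for all $(e,a,b)\in\mathcal K$. A $0$-chain satisfies $e_{j+1}=a_j-GH^{-1}b_j$. By equivalence of norms, $\gamma_N\le C\lambda^N$ for a constant $C$. Thus (11) implies $\rho\le\lambda$.

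(ii)⇒(iii). Let $\sigma>0$ be the shortest side length of $W$. Let $\Omega$ be the set of endpoints of $(\sigma,0)$-chains of $\mathcal E$ starting at $0$. These chains are exactly the sequences for which there are points $\xi_j$ with

$$
\|e_{j+1}-F(\xi_j+e_j)+F(\xi_j)\|\le\sigma.
$$

By Lemma 1, $R=\sup_{e\in\Omega}\|e\|$ is finite. The set $\Omega$ contains $\sigma\mathbb B$. It is symmetric, as one sees by exchanging $\xi_j$ and $\xi_j+e_j$. Its closed convex hull $\Gamma$ is therefore the unit ball of a norm $\|\cdot\|_*$. Put $\lambda=1-\sigma/R$.

*Step 1: increments in $\Omega$.* Let $e\in\Omega$, $x\in\mathbb R^n$ and $a=F(x+e)-F(x)$. Then $a+\sigma\mathbb B\subseteq\Omega$. Since $\Gamma\subseteq R\mathbb B$, we get $a+(\sigma/R)\Gamma\subseteq\Gamma$. If $a\ne0$, applying this to $a/\|a\|_*\in\Gamma$ gives $\|a\|_*+\sigma/R\le1$. Hence

$$
\|F(x+e)-F(x)\|_*\le\lambda\qquad(x\in\mathbb R^n,\ e\in\Omega).\tag{14}
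$$

*Step 2: arbitrary increments.* Let $e\in\mathbb R^n$ and $t>\|e\|_*$. By Proposition 1, $e=\sum_{i=0}^nt\mu_ie^i$ with $e^i\in\Omega$, $\mu_i\ge0$ and $\sum_i\mu_i=1$. Rounding the coefficients down gives

$$
e=\sum_{i=0}^n\lfloor t\mu_i\rfloor e^i+e',\qquad\|e'\|_*\le n+1.
$$

We can thus move from $x$ to $x+e$ by at most $t$ increments in $\Omega$, followed by $e'$. By (14), each of the former changes $F$ by at most $\lambda$. By (2), the last changes $F$ by at most a constant $c$ independent of $x$ and $e$. Letting $t\downarrow\|e\|_*$ proves (11).

*Step 3: removing the constant.* Let $\tilde F(x)=F(\lfloor x\rfloor)$, with rounding in each coordinate. This map is measurable and differs from $F$ by a bounded map, so it satisfies (11) with a larger constant $\tilde c$. Let $\chi$ be a smooth probability density with compact support. For $r\ge1$, set

$$
\chi_r(z)=r^{-n}\chi(z/r),\qquad F_r(x)=\int\tilde F(x-z)\chi_r(z)\,dz.
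$$

Then $F_r$ is smooth, $F_r-F$ is bounded, and $F_r$ satisfies (11) with constant $\tilde c$. Derivatives of $\chi_r$ have integral zero, so

$$
\partial_i\partial_jF_r(x)=\int\big(\tilde F(x-z)-\tilde F(x)\big)\,\partial_i\partial_j\chi_r(z)\,dz.
$$

The first factor is $O(r)$ on the support, and the second has $L^1$ norm $O(r^{-2})$. All second derivatives are thus $O(1/r)$, uniformly in $x$. For $\|e\|_*=1$ and $t>0$, Taylor's formula gives

$$
\|F_r'(x)e\|_*\le\frac{\|F_r(x+te)-F_r(x)\|_*}{t}+\frac{C_3t}{r}\le\lambda+\frac{\tilde c}{t}+\frac{C_3t}{r},
$$

with $C_3$ independent of $x,e,t,r$. For $t=\sqrt r$ and large $r$, the right side is less than one. The decomposition $F=F_r+(F-F_r)$ proves (iii).

*Lower bound.* If (i) holds, the argument above applies in every setting as in (ii). It gives (11) with $\lambda=1-\sigma/R$, hence $\rho\le1-\sigma/R$, that is, $R\ge\sigma/(1-\rho)$. Lemma 1 provides the run. ∎

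### E. Proof of Theorem 5

(iii)⇒(i) is immediate.

(i)⇒(ii). Take $V=\{0\}$ and fix a sequence $s_k=Bu_k+Gq_k$. Every solution of $z_{k+1}=F(z_k)+s_k+w_k$ solves (1) with $d_k=q_k-H^{-1}g(z_k)$ and output $y_k=Du_k+Hq_k$. All such solutions therefore produce the same data.

Taking $W=\{0\}$ and $X_0$ of width at most one gives $\omega_k(1)\le R_0$ for all $k$, where $R_0=\max\{1,R(1)\}$. Let $R_1=R(2R_0)$ and choose an integer $N>R_1$. Given $\|x'-x\|\le N$, put

$$
x^j=x+\frac jN(x'-x),\qquad z_j=\Phi_j(x^j;s),\qquad0\le j\le N.
$$

Then $z_0=x$ and $z_N=\Phi_N(x';s)$. Since $\|x^{j+1}-x^j\|\le1$,

$$
z_{j+1}-F(z_j)-s_j=\Phi_{j+1}(x^{j+1};s)-\Phi_{j+1}(x^j;s)\in R_0\mathbb B.
$$

In the setting with $X_0=\{x\}$ and $W=R_0\mathbb B$, both $z_j$ and $\Phi_j(x;s)$ are thus consistent with the same data. Hence $\|\Phi_N(x';s)-\Phi_N(x;s)\|\le R_1$, so $\omega_N(N)\le R_1<N$.

(ii)⇒(iii). Choose $\theta\in(0,1)$ with $\omega_N(r)\le\theta r$. Dividing a segment into pieces of length at most $r$ gives

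$$
\omega_N(t)\le\lceil t/r\rceil\,\omega_N(r)\le\theta t+r.
$$

Fix $v^\circ\in V$ and put $\sigma=1+\eta+\operatorname{wd}W+\operatorname{wd}V$. Since $0\in W$, every trajectory ending in $\mathcal X_k(\varepsilon)$ satisfies $x_{j+1}=F(x_j)+s_j+\nu_j$, where $\|\nu_j\|\le C_4\sigma$ and

$$
s_j=Bu_j+GH^{-1}(y_j-Du_j-v^\circ)\in\operatorname{Im}[B\ G].
$$

The sequence $s_j$ depends only on the data. By (2), over at most $N$ steps such a trajectory stays within $C_5\sigma$ of the solution with the same starting point and $\nu=0$. The difference $e_j$ of two such trajectories therefore satisfies

$$
\|e_{j+N}\|\le\theta\|e_j\|+r+2C_5\sigma.
$$

By (2), it also satisfies $\|e_{j+1}\|\le C_6(\|e_j\|+\sigma)$. Iterating the first inequality, and using the second for the remaining steps, bounds $\operatorname{wd}\mathcal X_k(\varepsilon)$ by the right side of (10) with $\lambda=\theta^{1/N}$. Inclusion (6) completes the proof. ∎
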